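# The Exact Limit of Richardson–Romberg Extrapolation for SGD without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dieuleveut, Durmus and Bach showed that Richardson–Romberg extrapolation reduces the bias of constant step-size stochastic gradient descent (SGD) on strongly convex problems. They tested it on logistic regression and left the self-concordant case open. We determine how much extrapolation can gain for logistic regression in fixed dimension when constants may not depend on the conditioning. The answer is set by the number $q>2$ of bounded moments of the whitened inputs. With step sizes at least $\gamma$, the best limiting excess risk is of order $\gamma^{2(q-1)}$, and the best rate after $n$ observations is $n^{-(2q-2)/(2q-1)}$. The lower bounds come from a well-specified example in dimension three and cover any number of runs combined with bounded weights. The upper bounds come from a step-size expansion that is uniform in the Hessian spectrum and in the horizon. Under bounded kurtosis the exact rate is $n^{-6/7}$, and three step sizes attain it.

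## 1 Introduction

Our object of study is the logistic risk
$$f(\theta)=\mathbb E\big[A(\langle X,\theta\rangle)-Y\langle X,\theta\rangle\big],\qquad A(t)=\log(1+e^t),$$
where $(X,Y)\in\mathbb R^d\times\{0,1\}$. Write $\sigma=A'$. Given independent copies $(X^{(k)},Y^{(k)})$, SGD with step size $\gamma$ starts from $\theta_0=0$ and computes
$$\theta_{k+1}=\theta_k-\gamma g_{k+1}(\theta_k),\qquad g_k(\theta)=\big(\sigma(\langle X^{(k)},\theta\rangle)-Y^{(k)}\big)X^{(k)}.\tag{1}$$
The average $\bar\theta_n^{(\gamma)}=n^{-1}\sum_{k<n}\theta_k$ approaches the mean $\bar\theta_\gamma$ of the stationary law of this Markov chain. In general this is not the minimizer $\theta^*$.

For strongly convex objectives, Dieuleveut, Durmus and Bach [1] proved that $\bar\theta_\gamma=\theta^*+\gamma\Delta+O(\gamma^2)$. Combining two step sizes therefore lowers the limiting excess risk from $O(\gamma^2)$ to $O(\gamma^4)$. Their experiments on logistic regression also combine three step sizes, which suggests that the gain can be iterated.

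The constants in this expansion depend on the smallest eigenvalue of the Hessian. For least squares, however, the appeal of constant step sizes is an $O(1/n)$ bound that does not involve this eigenvalue [2]. We ask how close extrapolation can bring logistic regression to such a bound.

- In Section 3.1 we expand the averaged iterate to order $q-1$ in $\gamma$, with constants free of the conditioning. Here $q$ is the order up to which the moments of the linear forms of $X$ are comparable. This addresses the question on self-concordance raised in [1], for the loss used there.
- In Section 3.2 we show that the order $q-1$ cannot be exceeded. The resulting bound on the rate survives arbitrary deterministic step-size schedules and mini-batches.
- In Section 3.3 we show that the lengths of the runs matter. If all runs have the same number of iterations, as in [1], the worst-case rate is no better than $n^{-2/3}$, whatever the order of extrapolation.

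**Notations.** We set $H=f''(\theta^*)$, $\|x\|_H^2=\langle x,Hx\rangle$, $F=f-f(\theta^*)$ and $x_\pm=\max(\pm x,0)$. Unless stated otherwise, $c,C>0$ depend only on the parameters $(d,q,\kappa,D)$ introduced below, and on their subscripts if these are $m$ or $p$. They may change from line to line. They never depend on $\gamma$, on $n$ or on the eigenvalues of $H$.

## 2 Main results

### 2.1 Setting

**A1.** Almost surely $\|X\|\le1$. The matrix $\mathbb E[XX^\top]$ is invertible, and $f$ has a minimizer $\theta^*$ with $\|\theta^*\|\le D$.

**A2($q$).** The real number $q$ is larger than $2$, and for all $x\in\mathbb R^d$,
$$\mathbb E^{1/q}|\langle X,x\rangle|^q\le\kappa\,\mathbb E^{1/2}\langle X,x\rangle^2 .$$

The model is *well specified* if $\mathbb E[Y|X]=\sigma(\langle X,\theta^*\rangle)$. Our upper bounds do not require this, and all our examples satisfy it.

Assumption A2 is invariant under invertible linear maps of $X$, so it places no restriction on the conditioning. The case $q=4$ is the bounded kurtosis condition familiar from [2].

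### 2.2 Summary and discussion of main results

For $m\geq1$, define the Romberg weights by
$$\sum_{j=0}^{m-1}w_jx^j=\prod_{l=1}^{m-1}\frac{2^l-x}{2^l-1}.$$
Evaluating at $x=1$, $x=2^l$ and $x=-1$ gives
$$\sum_jw_j=1,\qquad \sum_jw_j2^{jl}=0\quad(1\le l<m),\qquad\sum_j|w_j|<9.\tag{2}$$
For $n$ divisible by $2^{m-1}$, consider
$$\hat\theta_{m,n}=\sum_{j=0}^{m-1}w_j\,\bar\theta^{(2^j\gamma)}_{n/2^j}.\tag{3}$$
Doubling the step size halves the number of iterations, so every run covers the same time $T=\gamma n$. The runs may share their observations, and together they use fewer than $2n$ gradients. We prove that
$$\mathbb EF(\hat\theta_{m,n})\le C_m\Big(\frac1{\gamma n}+\gamma^{2\min(m,\,q-1)}\Big),$$
and that no bounded linear combination of SGD iterates removes the cap $q-1$. The orders in the last two columns below are therefore exact in the worst case.

| Moments | Step sizes that suffice | Limiting excess risk | Rate |
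|---|---|---|---|
| $q=3$ | 2 | $\gamma^4$ | $n^{-4/5}$ |
| $q=4$ | 3 | $\gamma^6$ | $n^{-6/7}$ |
| any $q>2$ | $\lceil q-1\rceil$ | $\gamma^{2(q-1)}$ | $n^{-(2q-2)/(2q-1)}$ |

The weights for $m=3$ are $(8/3,-2,1/3)$, the ones tried experimentally in [1]. Once the runs are synchronized as in (3), they are rate-optimal under bounded kurtosis, and a fourth step size cannot improve the exponent.

The obstruction is algorithmic. The logistic loss is exp-concave on a ball, so the online Newton step [3] attains $O(\log n/n)$ on the same class.

### 2.3 Related work

The closest results are [1], [2] and [4]. For logistic regression, Bach [4] proves rates $O(n^{-1/2})$ and $O(1/(\lambda_{\min}(H)n))$ for averaged SGD. Bach and Moulines [2] obtain $O(1/n)$ under a weighted kurtosis condition, by replacing SGD with a stochastic Newton step. Chen, Ding and Fang [5] study acceleration for generalized linear prediction, which also leaves the class of methods considered here. The lower bounds of Hazan, Koren and Levy [6] concern sample sizes that are subexponential in $D$, whereas our examples have $D\le3$.

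Later analyses of extrapolated SGD include non-asymptotic bounds under strong convexity [7] and Gaussian approximations [8]. Bias expansions are also known for linear recursions with Markovian data [9] and for two-timescale recursions [10]. To our knowledge, none of these works gives a high-order expansion that is uniform in the conditioning, or a limit on its order.

Several ingredients of our proofs are classical. Comparing discretizations at equal times is standard for diffusions [11, 12]. Separating a linear recursion from a nonlinear remainder goes back to [13, 14]. We use moment identities in the spirit of [1], a drift-to-tail argument in the spirit of [15], and a perturbed test function [16]. Our example is driven by a noise-induced drift along a flat direction, an effect studied in other settings in [17, 18].

## 3 Detailed analysis

**Limit distribution.** Since $f$ is not strongly convex, we first check that $\bar\theta_\gamma$ is defined. The range $\gamma<8$ corresponds to the range $\gamma<2/L$ of [1].

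**Proposition 1.** *Assume A1 and let $\gamma\in(0,8)$. The chain (1) has a unique invariant law. This law has finite moments of all orders, and its mean is $\bar\theta_\gamma=\lim_n\mathbb E\bar\theta_n^{(\gamma)}$.*

*Proof.* Since $0<\sigma'\le1/4$, two chains driven by the same observations satisfy
$$\|\theta'_{k+1}-\theta_{k+1}\|^2\le\|\theta'_k-\theta_k\|^2-\gamma(2-\gamma/4)\langle g_{k+1}(\theta'_k)-g_{k+1}(\theta_k),\theta'_k-\theta_k\rangle,\tag{4}$$
and the inner product is nonnegative. The function $f$ is strictly convex and has a minimizer, so it grows at least linearly. By Lemma 6 below and (4), the time-averaged laws of the chain have bounded moments of every order. The chain is Feller, so their limit points are invariant.

Given two invariant laws, a limit point of the time-averaged laws of the coupled chain is an invariant coupling. Under it, $\arctan\|\theta'_k-\theta_k\|$ is nonincreasing and has constant expectation, so it is almost surely constant. By (4), $\langle X^{(1)},\theta'_0-\theta_0\rangle=0$ almost surely, and A1 gives $\theta'_0=\theta_0$. This proves uniqueness. The means converge by uniform integrability. ∎

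### 3.1 An expansion that is uniform in the conditioning

**Theorem 2.** *Assume A1 and A2($q$). For each integer $1\le l<q-1$ there is a function $\Delta_l:(0,\infty)\to\mathbb R^d$, determined by the law of $(X,Y)$, with $\sup_T\|\Delta_l(T)\|_H\le C$, such that for all $\gamma\in(0,1/q]$ and $n\ge1$,*
$$\mathbb E\Big\|\bar\theta_n^{(\gamma)}-\theta^*-\sum_{1\le l<q-1}\gamma^l\Delta_l(\gamma n)\Big\|_H^2\le C\Big(\frac1{\gamma n}+\gamma^{2(q-1)}\Big).$$

*Proof.* See Section 5.2. ∎

**Corollary 3.** *Assume A1 and A2($q$). Let $r=\min(m,q-1)$ and $2^{m-1}\gamma\le1/q$. For any coupling of the runs in (3),*
$$\mathbb EF(\hat\theta_{m,n})\le C_m\Big(\frac1{\gamma n}+\gamma^{2r}\Big),\qquad F\Big(\sum_jw_j\bar\theta_{2^j\gamma}\Big)\le C_m\gamma^{2r}.$$
*For large $n$, the choice $\gamma=n^{-1/(2r+1)}$ gives the rate $n^{-2r/(2r+1)}$.*

*Proof.* All runs have the same coefficients $\Delta_l(\gamma n)$, so (2) cancels those with $l<m$. By A1, $f''\preceq\mathbb E[XX^\top]/4\preceq CH$, hence $F(\theta)\le C\|\theta-\theta^*\|_H^2$. This proves the first bound. The second follows from Jensen's inequality and Proposition 1 as $n\to\infty$. ∎

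### 3.2 Lower bounds for linear extrapolation

A *run with budget $n$* starts from $0$ and follows a deterministic schedule $(\gamma_k,b_k)_{k<K}$, where $\gamma_k\in[0,8]$ and the $b_k$ are positive integers with $\sum_kb_k\le n$. At step $k$ it moves by $-\gamma_k$ times the average gradient of $b_k$ observations that it has not yet used.

A *combination of weight $W$* is a linear combination of iterates from finitely many runs, with deterministic coefficients whose absolute values sum to at most $W$. The runs may be coupled arbitrarily. Last iterates, tail averages and the estimators (3) of every order are combinations of weight $9$.

**Theorem 4.** *There is a numerical constant $c>0$ such that the following holds for all $q>2$ and $W\geq1$. Each of the two laws below is well specified and satisfies A1 and A2($q$) with $d=3$, $D=3$, $\kappa=4$.*

*(a) For each $0<\gamma\le\gamma_0(q,W)$ there is a law such that, for every finite family of step sizes $\eta_j\in[\gamma,8)$ and coefficients with $\sum_j|a_j|\le W$,*
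$$F\Big(\sum_ja_j\bar\theta_{\eta_j}\Big)\ge c\Big(\frac{c\,\gamma}{\log(2W)}\Big)^{2(q-1)}.$$

*(b) For each $n\geq n_0(q,W)$ there is a law such that every combination $\hat\theta$ of weight $W$ of runs with budget $n$ satisfies*
$$\mathbb EF(\hat\theta)\geq c\,(Wn)^{-(2q-2)/(2q-1)}.$$

*Proof.* See Section 5.3. ∎

The law is chosen before the method. The bounds thus hold even if schedules and coefficients are tuned with full knowledge of the distribution. In (b), each run has its own budget $n$, and the number of runs is unrestricted.

### 3.3 Runs of equal length

The coefficients in Theorem 2 depend on $\gamma n$. If the runs have equal lengths, this dependence prevents even the first cancellation.

**Proposition 5.** *Let $m\geq2$. There is $c_m>0$, depending only on $m$, with the following property. For all $0<\gamma\le c_m$ and $n\geq1$, some well-specified law with two equally likely inputs in $\mathbb R^2$ satisfies*
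$$\mathbb EF\Big(\sum_jw_j\bar\theta_n^{(2^j\gamma)}\Big)\geq c_m\min\Big(1,\ \gamma^2+\frac1{\gamma n}\Big)\geq c_mn^{-2/3}.$$
*This law satisfies A1 with $D=2$, and A2($q$) with $\kappa=\sqrt2$ for every $q$.*

*Proof.* See Section 5.4. ∎

### 3.4 Discussion

**Why the order is $q-1$.** Let $\Lambda=1+\|H^{-1/2}X\|$. Assumption A2 bounds $q$ moments of $\Lambda$. The estimate $\|\theta_k-\theta^*\|_H\lesssim\sqrt\gamma$ only gives $|\langle X,\theta_k-\theta^*\rangle|\lesssim\sqrt\gamma\,\Lambda$, and would stop a Taylor expansion of $H^{-1/2}f'$ at order $\gamma^{(q-1)/2}$.

We split the error into a fluctuation of Euclidean size $\sqrt\gamma$ and a displacement of $H$-norm $\gamma$. The prediction error is then of size $\sqrt\gamma+\gamma\Lambda$, so the expansion fails only on inputs with $\Lambda\gtrsim1/\gamma$. These have probability $O(\gamma^q)$ and contribute $O(\gamma^{q-1})$ to the whitened gradient.

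**How the example attains it.** Fluctuations of the first coordinate push a weakly curved second coordinate away from its optimal value. This saturates the sigmoid on a rare input. The rare input then exerts an almost constant force on the third coordinate, which we balance against the pull towards $\theta^*$. The mean of the third coordinate stays near $0$ in every run, although its optimal value is $1$.

## 4 Conclusion

For ill-conditioned logistic regression, the tails of the design determine how far extrapolation can go: each additional moment allows one more power of the step size in the bias. Two questions remain. Our upper bounds are for fixed $d$ and $D$, and we have not tracked the dependence on either. Our lower bounds do not cover data-dependent schedules, momentum or preconditioning.

## 5 Postponed proofs

### 5.1 Preliminary results

In Sections 5.1 and 5.2, $(\theta_k)$ denotes the chain (1) **started at $\theta^*$**. We return to the start $0$ at the end of Section 5.2. For a process $Z$, put
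$$[Z]_p=\Big(\frac1n\sum_{k<n}\mathbb E\|Z(k)\|^p\Big)^{1/p}.$$
Write $Z=\mathcal O(\gamma^r)$ if $[Z]_p\le C_p\gamma^r$ for every $p\geq1$. By Hölder's inequality, exponents add under products.

**Lemma 6.** *Under A1, for all $\gamma>0$, we have $F(\theta_k)=\mathcal O(\gamma)$.*

*Proof.* Fix $r\geq0$. Let $\Pi$ be the projection onto the convex set $\{F\le r\}$, and let $V(\theta)=\|\theta-\Pi\theta\|^2$. We claim that
$$\mathbb E[V(\theta_{k+1})|\theta_k]\le V(\theta_k)-2\gamma(F(\theta_k)-r)_++\gamma^2\mathbf 1\{F(\theta_k)>r-\gamma\}.$$
If $F(\theta_k)\le r-\gamma$, both sides vanish, because $F$ is $1$-Lipschitz and steps have length at most $\gamma$. Otherwise, expand the upper bound $V(\theta_{k+1})\le\|\theta_{k+1}-\Pi\theta_k\|^2$ and use the convexity of $f$.

Let $\mathsf F$ be $F(\theta_k)$ at an independent uniform index $k<n$. Summing over $k$ and using $V(\theta_0)=0$ gives
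$$\mathbb E(\mathsf F-r)_+\le\tfrac\gamma2\,\mathbb P(\mathsf F>r-\gamma).$$
Taking $r=0$ gives $\mathbb E\mathsf F\le\gamma/2$. Multiplying by $r^{p-1}$ and integrating gives $\mathbb E\mathsf F^{p+1}\le\frac{(p+1)\gamma}2\mathbb E(\mathsf F+\gamma)^p$ for $p\geq1$. We conclude by induction. ∎

From now on assume A1, A2($q$) and $\gamma\le1/q$, and set $s=q-1>1$. After a rotation, $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $0<\lambda_i\le1/4$. Let $\tilde X=H^{-1/2}X$ and $\Lambda=1+\|\tilde X\|$. Since $4H\preceq\mathbb E[XX^\top]\preceq CH$,
$$\mathbb E\Lambda^q\le C,\qquad\mathbb EX_i^2\le C\lambda_i,\qquad|X_i|\le\min(1,\sqrt{\lambda_i}\,\Lambda).\tag{5}$$

We have $\mathbb E[\langle X,x\rangle^2\mathbf 1\{\Lambda>K\}]\le CK^{2-q}\|x\|_H^2$. Hence $\mathbb E[XX^\top\mathbf 1\{\Lambda\le K\}]\succeq H$ for a large constant $K$. On the event $\{\Lambda\le K\}$ we have $|\langle X,\theta\rangle|\le D+K\|\theta-\theta^*\|_H$. Therefore
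$$f''(\theta)\succeq cH\quad\text{whenever }\|\theta-\theta^*\|_H\le1+D.\tag{6}$$
By convexity, it follows that for all $\theta$,
$$F(\theta)\geq c\min\big(\|\theta-\theta^*\|_H^2,\|\theta-\theta^*\|_H\big).\tag{7}$$

Define the noise $\xi(k+1)=g_{k+1}(\theta_k)-f'(\theta_k)$ and the nonlinearity
$$N(\theta)=H^{-1/2}\big(f'(\theta)-H(\theta-\theta^*)\big).$$
Starting from $u(0)=v(0)=0$, let
$$\begin{aligned}u(k+1)&=(I-\gamma H)u(k)-\gamma\,\xi(k+1),\\ v(k+1)&=(I-\gamma H)v(k)-\gamma HN(\theta_k).\end{aligned}\tag{8}$$
Then $\theta_k-\theta^*=u(k)+H^{-1/2}v(k)$. Subscripts on $u,v,\xi,N$ denote coordinates. We have $|\xi_i|\le2$, and by (5) the conditional variance of $\xi_i$ is at most $C\lambda_i$.

**Lemma 7.** *We have $u=\mathcal O(\gamma^{1/2})$, $v=\mathcal O(\gamma)$ and $N(\theta_k)=\mathcal O(\gamma)$.*

*Proof.* Freedman's inequality [19] states that a sum of martingale differences bounded by $b$, with total conditional variance at most $V$, exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2V+2bx)}$. It applies to $u_i(k)$ with $b=2\gamma$ and
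$$V=C\gamma^2\lambda_i\sum_{j\geq0}(1-\gamma\lambda_i)^{2j}\le C\gamma.$$
This proves the first claim. By Lemma 6 and (7), $\|\theta_k-\theta^*\|_H=\mathcal O(\gamma^{1/2})$, and hence $v=\mathcal O(\gamma^{1/2})$.

Let $r=\min(2,s)>1$. With $t=\langle X,\theta^*\rangle$ and $a=\langle X,u\rangle+\langle\tilde X,v\rangle$,
$$N=\mathbb E_X\big[\tilde X\big(\sigma(t+a)-\sigma(t)-\sigma'(t)a\big)\big].$$
The scalar factor is at most $\min(a^2,|a|)\le4\|u\|^2+4(\Lambda\|v\|)^r$ in absolute value. Since $1+r\le q$, we get $\|N\|\le C(\|u\|^2+\|v\|^r)$.

By (8), $v_i$ is the causal convolution of $-N_i$ with a nonnegative kernel of mass at most one. Thus $[v_i]_p\le[N_i]_p$, and
$$[v]_p\le C[N]_p\le C_p\gamma+C[v]_{pr}^r.$$
So $v=\mathcal O(\gamma^b)$ implies that $v$ and $N$ are $\mathcal O(\gamma^{\min(1,rb)})$. Starting from $b=1/2$, finitely many iterations give the exponent $1$. ∎

The *order* of a monomial $\gamma^lu^\alpha v^\beta$, where $\alpha,\beta\in\mathbb N^d$, is $o=l+|\alpha|/2+|\beta|$. By Lemma 7, such a monomial is $\mathcal O(\gamma^o)$.

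**Lemma 8.** *Let $e\in\{1,2\}$, let $Z$ be a function of $X$ with $|Z|\le\Lambda^e$, and let $1\le h\le2s$ be an integer. Put $G(\theta)=\mathbb E[Z(\sigma(\langle X,\theta\rangle)-Y)^h]$. Then*
$$G(\theta_k)=\sum_{|\alpha|/2+|\beta|<q-e}G_{\alpha\beta}\,u^\alpha v^\beta+\mathcal O(\gamma^{q-e}).$$
*The $G_{\alpha\beta}$ are the Taylor coefficients of $(u,v)\mapsto G(\theta^*+u+H^{-1/2}v)$, and $|G_{\alpha\beta}|\le C$. Moreover,*
$$|G_{\alpha\beta}|\le C\lambda_j^{\vartheta/2}\quad\text{if }\alpha_j>0\text{ and }0\le\vartheta\le\min(1,q-e-|\beta|).\tag{9}$$

*Proof.* Let $\Psi=(\sigma-Y)^h$ and $r=q-e>0$. The function $\Psi$ and each of its derivatives are bounded. For real $t,a,b$ and $\rho=a^2+|b|$, we have
$$\Big|\Psi(t+a+b)-\sum_{i/2+j<r}\Psi^{(i+j)}(t)\frac{a^ib^j}{i!\,j!}\Big|\le C\rho^r.$$
For $\rho\le1$, this follows from Taylor's formula with a remainder of degree $\lceil2r\rceil$, since $|a^ib^j|\le\rho^{i/2+j}$. For $\rho>1$, each term on the left is at most $C\rho^r$.

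Take $t=\langle X,\theta^*\rangle$, $a=\langle X,u\rangle$ and $b=\langle\tilde X,v\rangle$, so that $\rho\le\Lambda(\|u\|^2+\|v\|)$. Multiply by $Z$ and integrate over $(X,Y)$. The remainder is at most $C\,\mathbb E[\Lambda^q](\|u\|^2+\|v\|)^r=\mathcal O(\gamma^r)$.

Finally, $|G_{\alpha\beta}|\le C\,\mathbb E[\Lambda^{e+|\beta|}|X^\alpha|]$. By (5), $|X^\alpha|\le1$, and $|X^\alpha|\le(\sqrt{\lambda_j}\Lambda)^\vartheta$ if $\alpha_j>0$. Both coefficient bounds follow. ∎

### 5.2 Proof of Theorem 2

We reduce time averages of monomials to constants by a finite recursion. A slow coordinate $u_j$ need not average out by time $T=\gamma n$, so we also keep track of the smallness of its coefficients.

A *term* is an expression $P=a\gamma^lu^\alpha v^\beta$ in which $a$ does not depend on $\gamma$ or $n$. It is *$K$-admissible* if its order $o$ is less than $s$, if $|a|\le K$, and if
$$|a|\le K\lambda_j^{(1-o/s)/2}\quad\text{whenever }\alpha_j>0.\tag{10}$$
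It is *constant* if $\alpha=\beta=0$. Otherwise its *rate* is $\lambda_P=\sum_i(\alpha_i+\beta_i)\lambda_i$. A nonconstant admissible term satisfies $0<\gamma\lambda_P<1$.

**Lemma 9.** *Let $P$ be a nonconstant $K$-admissible term. There is a family $\operatorname{ch}(P)$ of at most $C$ terms, not depending on $\gamma$ or $n$, such that*
$$P(k+1)=(1-\gamma\lambda_P)P(k)+\gamma\lambda_P\Big(\sum_{P'\in\operatorname{ch}(P)}P'(k)+R(k)\Big)+M(k+1),\tag{11}$$
*with the following properties.*

*(a) Each $P'$ is $CK$-admissible. Either its order exceeds that of $P$, or the orders are equal and $P'$ has a smaller value of $|\alpha|+3|\beta|$.*

*(b) $[R]_2\le CK\gamma^s$.*

*(c) $M$ is a martingale difference sequence with $n^{-1}\sum_{k<n}\mathbb EM(k+1)^2\le CK^2\gamma\lambda_P(\lambda_P+\gamma^{2s})$.*

*Proof.* Insert (8) in $P(k+1)$ and expand the product. Each factor $u_i$ or $v_i$ is kept, multiplied by $-\gamma\lambda_i$, or replaced. A replaced $u_i$ becomes $-\gamma\xi_i$, and a replaced $v_i$ becomes $-\gamma\lambda_iN_i$. Let $n_0$ count the multiplied factors, $n_1$ the replaced factors $u_i$, and $n_2$ the replaced factors $v_i$.

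*Conditional mean.* The products with $(n_0,n_1,n_2)=(0,0,0)$ or $(1,0,0)$ add up to $(1-\gamma\lambda_P)P(k)$. Those with $n_1=1$ have conditional mean zero. The conditional mean of any other product is $\gamma\lambda_P$ times
$$a\,b\,\gamma^{\,l+n_0+n_1+n_2-1}\times(\text{unreplaced factors})\times(n_2\text{ coordinates of }N)\times\Gamma.\tag{12}$$
Here $\Gamma=1$ if $n_1=0$, and otherwise
$$\Gamma=\frac{\mathbb E[\xi_{i_1}\cdots\xi_{i_{n_1}}\mid\theta_k]}{\sqrt{\lambda_{i_1}\lambda_{i_2}}}.$$
Up to sign, $b\lambda_P$ is a nonempty product of numbers $\lambda_i$ or $\sqrt{\lambda_{i_1}\lambda_{i_2}}$, each at most $\min(1,\lambda_P)$. Thus $|b|\le1$.

Apply Lemma 8 with $Z=\tilde X_i$ and $e=h=1$. It shows that $N_i$ is a sum of monomials of degree at least two in $(u,v)$, plus $\mathcal O(\gamma^s)$. These monomials have order at least $1$, with equality only for products $u_ju_{j'}$.

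Next write $\xi=g-f'$ in $\Gamma$. This expresses $\Gamma$ as a signed sum of products of functions covered by Lemma 8 with $e=2$. Their remainders are $\mathcal O(\gamma^{s-1})$, and in this case (12) contains the factor $\gamma^{n_1-1}\le\gamma$.

Insert these expansions in (12). Let $\operatorname{ch}(P)$ consist of the resulting terms of order less than $s$, and put everything else in $R$. This proves (b).

*Orders.* Let $o$ be the order of $P$. A term arising from (12) has order
$$o'\geq o+n_0+n_1/2+n_2-1\geq o.$$
Equality $o'=o$ occurs in only two ways. Either two factors $u_i$ are replaced by a multiple of $\gamma$, or one factor $v_i$ is replaced by a multiple of $u_ju_{j'}$. Both operations decrease $|\alpha|+3|\beta|$.

*Admissibility.* The new coefficient is at most $C|a|$ in absolute value. Since $o'\geq o$, this gives (10) for every $u_j$ inherited from $P$.

Suppose instead that $u_j$ comes from a Taylor monomial $u^{\alpha'}v^{\beta'}$. If this monomial belongs to $N$, then $e=1$ and $|\beta'|\le o'$. If it belongs to a factor of $\Gamma$, then $e=2$ and $|\beta'|\le o'-1$. In both cases
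$$q-e-|\beta'|\geq s-o'\geq1-o'/s.$$
So (9) applies with $\vartheta=1-o'/s$, which proves (a).

*Martingale part.* $M$ is the sum of the centered products with $n_1\geq1$. Before centering, each is $a\gamma^{n_1}\xi_{i_1}\cdots\xi_{i_{n_1}}$ times an $\mathcal O(\gamma^{o-n_1/2})$ process known at time $k$. Its time-averaged second moment is therefore at most $Ca^2\gamma^{2o+1}\lambda_{i_1}$. By (10),
$$a^2\gamma^{2o}\le K^2\lambda_{i_1}^{1-o/s}(\gamma^{2s})^{o/s}\le K^2(\lambda_{i_1}+\gamma^{2s}).$$
Since $\lambda_{i_1}\le\lambda_P$, this proves (c). ∎

**Averaging.** Let $\mu=(\mu_1,\dots,\mu_r)$ be a possibly empty list of rates. Let $\tau_i$ be independent geometric variables on $\{1,2,\dots\}$ with parameters $\gamma\mu_i$. Define
$$\omega_k^\mu=\mathbb P(k+\tau_1+\dots+\tau_r<n),\qquad\mathcal A_\mu[Z]=\frac1n\sum_{k<n}\omega_k^\mu Z(k).$$
The empty list gives the usual average. Solving (11) with $P(0)=0$ and exchanging the sums yields
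$$\mathcal A_\mu[P]=\sum_{P'\in\operatorname{ch}(P)}\mathcal A_{(\mu,\lambda_P)}[P']+\mathcal A_{(\mu,\lambda_P)}[R]+\frac1{T\lambda_P}\sum_{k<n}\omega_k^{(\mu,\lambda_P)}M(k+1).\tag{13}$$
We have $0\le\omega_k^{(\mu,\lambda_P)}\le\min(1,\lambda_PT)$. By Lemma 9, the sum of the last two terms in (13) has second moment at most
$$CK^2\gamma^{2s}+CK^2\frac{\min(1,\lambda_PT)^2}{\lambda_PT}(\lambda_P+\gamma^{2s})\le CK^2(T^{-1}+\gamma^{2s}).$$

The $i$th coordinate of $H^{1/2}(\theta_k-\theta^*)$ is $\sqrt{\lambda_i}\,u_i+v_i$, a sum of two $1$-admissible terms. Apply (13) to them, and then repeatedly to all their nonconstant descendants. Orders are multiples of $1/2$ below $s$, and $|\alpha|+3|\beta|<3s$. By Lemma 9(a), the resulting tree has depth and size at most $C$. It does not depend on $\gamma$ or $n$.

Up to an error with second moment at most $C(T^{-1}+\gamma^{2s})$, the average of this coordinate is thus a sum of at most $C$ quantities $a\gamma^l\mathcal A_\mu[1]$, with $|a|\le C$ and $1\le l<s$.

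**The coefficients.** We have $\mathcal A_\mu[1]=\mathbb E(1-\gamma\sum_i\tau_i/T)_+$. For independent standard exponential variables $E_i$, let
$$\chi_\mu(T)=\mathbb E\Big(1-\sum_i\frac{E_i}{\mu_iT}\Big)_+\in[0,1].$$
Take $\tau_i=\lceil E_i/(-\log(1-\gamma\mu_i))\rceil$. The inequalities $x\le-\log(1-x)\le x/(1-x)$ give $|\gamma\tau_i-E_i/\mu_i|\le\gamma(1+E_i)$. Hence
$$|\mathcal A_\mu[1]-\chi_\mu(T)|\le C/n\le CT^{-1/2}.$$
Define $(H^{1/2}\Delta_l(T))_i$ as the sum of $a\chi_\mu(T)$ over the constant terms $a\gamma^l$ in the tree. This proves the theorem for the chain started at $\theta^*$.

Constant terms of order $1$ arise only along the path $v_i\to u_ju_{j'}\to\gamma$. With $\mathcal C=\mathbb E[g_1(\theta^*)g_1(\theta^*)^\top]$, this gives
$$(H^{1/2}\Delta_1(T))_i=-\frac12\sum_{j,j'}\mathbb E\big[\sigma''(\langle X,\theta^*\rangle)\tilde X_iX_jX_{j'}\big]\frac{\mathcal C_{jj'}}{\lambda_j+\lambda_{j'}}\,\chi_{(\lambda_i,\lambda_j+\lambda_{j'})}(T).\tag{14}$$

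**Initial condition.** Let $(\theta'_k)$ start at $0$ and use the same observations. By (4), $\|\theta'_k-\theta_k\|\le D$ and
$$\frac1n\sum_{k<n}\mathbb E\langle f'(\theta'_k)-f'(\theta_k),\theta'_k-\theta_k\rangle\le\frac{D^2}T.$$
If $\|\theta_k-\theta^*\|_H\le1$, then (6) bounds the inner product below by $c\|\theta'_k-\theta_k\|_H^2$. Otherwise $\|\theta'_k-\theta_k\|_H^2\le D^2\|\theta_k-\theta^*\|_H^{4s}$, and the right side is $\mathcal O(\gamma^{2s})$. Thus
$$[H^{1/2}(\theta'-\theta)]_2^2\le C(T^{-1}+\gamma^{2s}).$$
Jensen's inequality transfers this bound to the averages and completes the proof. ∎

### 5.3 Proof of Theorem 4

In this section all constants $c,C$ are numerical.

**The distribution.** Let $\delta\in(0,1/2]$ be such that $\delta^{q-2}$ is smaller than a sufficiently small numerical constant, and put $\epsilon=\delta^{q-1}$. Write $\theta=(t,z,y)$. Labels follow the logistic model with
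$$\theta^*=(t^*,0,1),\qquad t^*=2\log3.$$
The inputs are as follows, and $X=0$ with the remaining probability.

| Input | Probability | $\mathbb P(Y=1\mid X)$ |
|---|---|---|
| $x_1=(1,0,0)$ | $1/4$ | $9/10$ |
| $x_2=(1/2,-\delta,0)$ | $1/4$ | $3/4$ |
| $x_3=(0,0,\epsilon)$ | $1/4$ | $\sigma(\epsilon)$ |
| $x_4=(0,1/2,\delta^{q-2})$ | $\nu\delta^q$ | $\sigma(\delta^{q-2})$ |

Here
$$\nu=\frac{\sigma(\epsilon)-1/2}{4\epsilon\,\sigma(-\delta^{q-2})}\le\frac1{16\,\sigma(-1)}<\frac14.\tag{15}$$

Assumption A1 holds with $D=3$. To check A2, note that $\delta x_4=x_1/4-x_2/2+x_3$. Given $x$, let $M=\max_{i\le3}|\langle x_i,x\rangle|$. Then $\mathbb E|\langle X,x\rangle|^q\le(7M/4)^q$ and $\mathbb E\langle X,x\rangle^2\geq M^2/4$. So A2($q$) holds with $\kappa=4$.

The excess risk is a sum of nonnegative contributions, one for each input. The contribution of $x_3$ shows that
$$|y|\le1/2\quad\Longrightarrow\quad F(t,z,y)\geq c\,\epsilon^2.\tag{16}$$

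We first build a correction to $z$ that exposes the drift caused by the fluctuations of $t$. Put
$$r_1(t)=\sigma(t)-\tfrac9{10},\qquad r_2(t)=\sigma(t/2)-\tfrac34,\qquad G=r_1+\tfrac12r_2.$$

**Lemma 10.** *There are $c_0\in(0,1]$, $c_1=c_0/64$ and a differentiable function $\psi:\mathbb R\to\mathbb R$ such that:*

*(a) $-C(1+t_-)\le\psi(t)\le0$ and $0\le\psi'\le1$;*

*(b) $\psi'$ is $c_1$-Lipschitz, and has slope $c_1$ on $[t^*-9,t^*+9]$;*

*(c) $Q(t):=r_2(t)-\psi'(t)G(t)\geq\frac{c_0}2\min((t-t^*)^2,1)$.*

*Proof.* Let $a=50/73$ and $\rho=\sigma(t/2)$, so that $\sigma(t)=\rho^2/(\rho^2+(1-\rho)^2)$. Direct expansion gives
$$r_2-aG=a\Big(\frac{24}{25}r_2-r_1\Big)=a\,\frac{(\rho-3/4)^2(48\rho+8)}{25(\rho^2+(1-\rho)^2)}\geq\frac{r_2^2}5.$$
With $x=t-t^*$, the right side is at least $c_0\min(x^2,1)$ for some $c_0\in(0,1]$. Define
$$\psi'(t)=\big(a+c_1\min\{\max(x,-9),\,18-x\}\big)_+,\qquad\psi(t)=-\int_t^\infty\psi'.$$
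The function $\psi'$ vanishes for large $t$, and (a) and (b) follow.

The function $G$ has the sign of $x$, and $|G|\le\min(|x|,3/2)$. Hence
$$(\psi'-a)G\le c_1\min(|x|,9)\min(|x|,3/2)\le14c_1\min(x^2,1),$$
which gives (c). ∎

The next lemma says that the rare input is saturated except when $\gamma_k/b_k$ is of order $\delta$ or less.

**Lemma 11.** *Every run satisfies*
$$\sum_{k<K}\gamma_k\,\mathbb E\sigma(-z_k/2)\le C\delta^{-2}+C\sum_{k<K}\gamma_k\exp\Big(-\frac{c\gamma_k}{b_k\delta}\Big).$$

*Proof.* Let $\zeta=(z+\delta\psi(t))/2$, so that $\zeta\le z/2$. Consider one step from a fixed state, with step size $\gamma\le8$ and batch size $b$. Denote increments by $\partial$.

Since $\sigma'\le\sigma$,
$$\tilde r_2:=\sigma(t/2-\delta z)-3/4\geq r_2(t)-\delta z_+\sigma(t/2).$$
By Lemma 10(a), $z_+\sigma(t/2)\le C(1+\zeta_+)$. The update rule gives
$$\mathbb E\,\partial t=-\tfrac\gamma4\big(r_1+\tfrac12\tilde r_2\big),\qquad\mathbb E\,\partial z\geq\tfrac{\gamma\delta}4\tilde r_2-\gamma\delta^q.$$
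Set $S=\psi(t+\partial t)-\psi(t)-\psi'(t)\partial t$. Using $0\le1-\psi'/2\le1$ and $\delta^q\le\delta^2$, we obtain
$$2\,\mathbb E\,\partial\zeta\geq\delta\Big(\frac\gamma4Q(t)+\mathbb ES\Big)-C\gamma\delta^2(1+\zeta_+).\tag{17}$$

We claim that $\gamma Q(t)/4+\mathbb ES\geq c\gamma^2/b$. Recall that $|\partial t|\le\gamma\le8$.

- If $|t-t^*|\le1$, then $Q\geq0$ and $S=c_1(\partial t)^2/2$. The label noise at $x_1$ gives $\mathbb E(\partial t)^2\geq9\gamma^2/(400b)$.
- Otherwise $Q\geq c_0/2$ and $S\geq-4c_1\gamma$. So $\gamma Q/4+\mathbb ES\geq c_0\gamma/16\geq c_0\gamma^2/128$.

We also have $|\partial\zeta|\le8$ and $\mathbb E(\partial\zeta)^2\le\gamma^2\delta^2$. Since $A''(x+h)\le e^{|h|}\sigma(x)$, Taylor's formula gives
$$A(-\zeta-\partial\zeta)\le A(-\zeta)+\sigma(-\zeta)\big(-\partial\zeta+C(\partial\zeta)^2\big).$$
Combining this with (17) and the claim yields
$$\mathbb EA(-\zeta-\partial\zeta)-A(-\zeta)+\gamma\delta^2\sigma(-\zeta)\le\gamma\delta^2\sigma(-\zeta)\Big[C(1+\zeta_+)-\frac{c\gamma}{b\delta}\Big].$$

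The bracket is positive only if $1+\zeta_+\geq c\gamma/(Cb\delta)$. Moreover $\sigma(-\zeta)(1+\zeta_+)\le Ce^{-\zeta_+/2}$. After changing the constants, the right side is therefore at most $C\gamma\delta^2e^{-c\gamma/(b\delta)}$.

Sum over the steps and divide by $\delta^2$. The lemma follows from $A\geq0$, $A(-\zeta_0)\le C$ and $\sigma(-z/2)\le\sigma(-\zeta)$. ∎

**Lemma 12.** *Every run satisfies $\mathbb Ey_k^2\le C$ and*
$$\mathbb Ey_{k+1}=\Big(1-\frac{\gamma_k\epsilon^2}{16}\Big)\mathbb Ey_k+\gamma_k\epsilon^2e_k,\qquad|e_k|\le\mathbb E\sigma(-z_k/2)+C\delta^{q-2}.\tag{18}$$

*Proof.* The choice (15) cancels the constant forces on $y$. From a fixed state,
$$\mathbb E\,\partial y=-\gamma\epsilon^2\Big[\frac{\sigma(\epsilon y)-1/2}{4\epsilon}-\nu\,\sigma(-z/2-\delta^{q-2}y)\Big].\tag{19}$$
In addition, $|\partial y|\le8$ and $\mathbb E(\partial y)^2\le\gamma^2\epsilon^2$. Taylor's formula gives
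$$\mathbb E\cosh(y+\partial y)-\cosh y\le\gamma\epsilon^2\Big[C\cosh y-|\sinh y|\big(c\min(|y|,1/\epsilon)-1\big)\Big].$$
As $\epsilon\le\delta^{q-2}$ is small, the bracket is at most $C'-\cosh y$ for a numerical $C'\geq1$. By induction, $\mathbb E\cosh y_k\le C'$, which proves the moment bound.

Now (18) follows from (19) and the inequalities
$$\Big|\frac{\sigma(\epsilon y)-1/2}{4\epsilon}-\frac y{16}\Big|\le\epsilon y^2,\qquad\sigma(-z/2-\delta^{q-2}y)\le\sigma(-z/2)+\delta^{q-2}|y|.\qquad∎$$

**Proof of (a).** Take $\gamma_k=\eta\in[\gamma,8)$ and $b_k=1$. Average (18) over $k<K$ and let $K\to\infty$. By Proposition 1 and Lemma 11, the third coordinate of $\bar\theta_\eta$ has absolute value at most
$$C\big(e^{-c\gamma/\delta}+\delta^{q-2}\big).$$
Choose $\delta=c_2\gamma/\log(2W)$ with $c_2$ a small numerical constant. The first contribution is then at most $1/(4W)$. The same holds for the second when $\gamma\le\gamma_0(q,W)$. The combination therefore has third coordinate in $[-1/2,1/2]$, and (16) applies. ∎

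**Proof of (b).** Since $xe^{-cx}$ is bounded on $[0,\infty)$, a run with budget $n$ satisfies
$$\sum_k\gamma_ke^{-c\gamma_k/(b_k\delta)}\le C\delta\sum_kb_k\le Cn\delta.$$
Solve (18) from $y_0=0$, using $\sum_{l<k}\gamma_l\epsilon^2\prod_{l<j<k}(1-\gamma_j\epsilon^2/16)\le16$. By Lemma 11, every iterate satisfies
$$|\mathbb Ey_k|\le C\delta^{q-2}+C\epsilon^2(\delta^{-2}+n\delta)\le C\big(\delta^{q-2}+n\delta^{2q-1}\big).$$
Choose $\delta=(c_3/(Wn))^{1/(2q-1)}$ with $c_3$ a small numerical constant. For $n\geq n_0(q,W)$, the last bound is at most $1/(2W)$. The third coordinate of $\mathbb E\hat\theta$ then lies in $[-1/2,1/2]$. By Jensen's inequality and (16),
$$\mathbb EF(\hat\theta)\geq F(\mathbb E\hat\theta)\geq c\,\delta^{2q-2}.\qquad∎$$

### 5.4 Proof of Proposition 5

Constants here depend only on $m$. Let $T=\gamma n$, and let $\hat\theta$ be the estimator in the statement. Any design with two equally likely inputs satisfies A2($q$) with $\kappa=\sqrt2$. We give two examples.

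**The term $1/T$.** Take the inputs $(1,0)$ and $(0,\epsilon)$, with $\theta^*=(0,1)$. In a run with step size $\eta=2^j\gamma\le1$, the second coordinate satisfies
$$\mathbb E(y_k-1)^2\le1+k\eta^2\epsilon^2,\qquad|\mathbb E(y_{k+1}-y_k)|\le\tfrac18\eta\epsilon^2\,\mathbb E|y_k-1|.$$
Let $\epsilon^2=c\min(1,1/T)$ with $c$ small. Then $|\mathbb Ey_k|\le1/18$ for $k\le n$. By (2), the second coordinate of $\mathbb E\hat\theta$ lies in $[-1/2,1/2]$, so $\mathbb EF(\hat\theta)\geq c\min(1,1/T)$. This proves the claim when $\gamma^2T\le K$, for any fixed $K$.

**The term $\gamma^2$.** Assume $\gamma^2T>K$ with $K$ large. Let $a_1=1/2$, $a_2=1/4$ and $\theta^*=(1,0)$, and take the inputs
$$x_i=\Big(a_i,\ \frac{(-1)^i\epsilon}{a_i\sigma'(a_i)}\Big),\qquad i=1,2.$$
Then $\mathcal C=H=\operatorname{diag}(\lambda_1,\lambda_2)$, where $\lambda_1$ and $\lambda_2/\epsilon^2$ are positive numerical constants. Choose $\epsilon$ so that $\lambda_2T=3$. Since $T$ is large, $\|x_i\|\le1$.

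The quantity
$$B=-\frac14\mathbb E\big[\sigma''(X_1)\tilde X_2X_1^2\big]=\frac{\epsilon}{8\sqrt{\lambda_2}}\sum_{i=1}^2(-1)^ia_i\tanh(a_i/2)$$
is a nonzero numerical constant. Apply Theorem 2 with $q=3$. In (14), the contribution of $j=j'=2$ is $O(\epsilon^2)=O(1/T)$. Removing the rate $2\lambda_1$ from $\chi$ changes it by $O(1/T)$ at any time $T'\geq T$. Hence
$$(H^{1/2}\Delta_1(T'))_2=B\Big(1-\frac{1-e^{-\lambda_2T'}}{\lambda_2T'}\Big)+O(1/T).$$

The $j$th run has $T'=2^jT$. Using (2), we find
$$\big(H^{1/2}(\mathbb E\hat\theta-\theta^*)\big)_2=-\frac{B\gamma}3\Big(1-\sum_jw_je^{-3\cdot2^j}\Big)+O(\gamma^2+T^{-1/2}).$$
The factor in parentheses is at least $1-9e^{-3}>1/2$. For $\gamma$ small and $K$ large, the whole expression has absolute value at least $c\gamma$. Jensen's inequality and (7) give $\mathbb EF(\hat\theta)\geq c\gamma^2$. Since $1/T\le\gamma^2$ in this case, the proof is complete. ∎
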